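# Two Sharp Approximation Thresholds for Weighted Non-Clashing Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted Maximum Non-Clashing Teaching (MNCT), a teacher selects at most $k$ labeled examples per target so as to maximize the weight of the separated target pairs. A recent paper gives polynomial-time algorithms with ratio $1-1/e$ for general $k$ and $3/4$ for fixed $k$. When negative examples are allowed, it proves only APX-hardness. We show that both ratios are thresholds.

For every fixed $k$, any constant ratio above $3/4$ is NP-hard, with or without negative examples. When $k$ is part of the input and negative examples are allowed, every constant ratio in $(1-1/e,3/4]$ can be achieved in time $N^{O(\log N)}$ on inputs of size $N$. Under the Exponential Time Hypothesis, each such ratio requires time $N^{(\log N)^{1-o(1)}}$.

Assuming $\mathrm P\ne\mathrm{NP}$, we also determine, for all fixed $k$ and $\ell$, the best polynomial-time ratio of a teacher with budget $\ell$ against the optimum with budget $k$. The hardness results hold with weights in $\{0,1\}$ and with the promise that all pairs of weight one can be separated. They do not cover the unweighted problem.

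## 1 Introduction

Machine teaching studies how few examples suffice when a helpful teacher chooses them. In the non-clashing model of Kirkpatrick et al. (2019), each target $C\subseteq\mathcal X$ receives a teaching set $T(C)$. Two targets are *separated* if they disagree on an example in one of their two teaching sets. Separating all pairs prevents collusion between teacher and learner.

Anonymous (2027) introduced the problem of separating as many pairs as possible under a budget $k$. The problem is called MNCT, or MNCT$^+$ if teaching sets may contain only positive examples. For $1\le r\le k$ and $q=\lceil k/r\rceil$, that paper rounds a configuration LP to obtain ratio $1-(1-1/(2q))^{2q}$ in time $|\mathcal X|^{O(r)}\,\mathrm{poly}(|\mathcal C|,k)$, where $\mathcal C$ is the class of targets. The guarantee holds for arbitrary nonnegative weights on pairs, and it ranges between $1-1/e$ and $3/4$. The paper asks for the optimal thresholds, especially for the unrestricted version and for each fixed budget. We answer both questions for the weighted problem.

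A small example shows the difficulty caused by negative examples. Let $C_0=\{a,b,c\}$, and let $C_1,C_2,C_3$ be its two-element subsets. Give weight one to the three pairs $\{C_0,C_i\}$, and set $k=1$. With positive examples, only $C_0$ can separate these pairs, and it must choose one of them. With negative examples, each $C_i$ selects the example it lacks, and all three pairs are separated.

Thus an example that a reduction intends for one target is available to every other target. Gadgets can force the intended choices, but their weight dilutes the gap. Our reductions use no forcing gadgets. Instead, they embed the hard instance in a product space, where an unintended example separates only a small fraction of the weighted pairs at a target.

### 1.1 Related Work

The closest results are those of Anonymous (2027). They show that weighted MNCT is APX-hard for $k=1$, and that MNCT$^+$ is NP-hard to approximate within $1-1/e+\varepsilon$ when $k$ is part of the input. They also exhibit an LP integrality gap of $3/4$ for MNCT$^+$ with $k=1$. None of these results excludes, for instance, ratio $0.9$ at a fixed budget. Other hardness results for non-clashing teaching concern complete separation (Kirkpatrick et al., 2019; Ganian et al., 2025; Bhore et al., 2026; Khazaliya and Kuske, 2026).

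Conditional quasi-polynomial lower bounds are known for approximating free games (Aaronson et al., 2014), approximating the VC dimension (Manurangsi and Rubinstein, 2017), and computing the recursive teaching dimension (Manurangsi, 2023). For maximum coverage, Feige (1998) established the threshold $1-1/e$. Cohen-Addad et al. (2019) and Manurangsi (2020) extended it to parameterized algorithms under Gap-ETH.

We borrow several tools. Our random colorings are the partition systems of Lund and Yannakakis (1994) and Feige (1998). Bundling many choices into one appears in Aaronson et al. (2014) and Cohen-Addad et al. (2019). Lemma 4.3 uses the standard information-theoretic argument for the one-way hardness of indexing; see Kremer et al. (1999) for that problem. We also use additive secret sharing. The new ingredients are the two embeddings into concept classes.

### 1.2 Our Contributions

Table 1 classifies the constant approximation ratios for weighted MNCT.

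Table 1: Achieving a constant ratio $\rho$ for weighted MNCT when $k$ is part of the input.

| Ratio | Upper bound | Lower bound |
|---|---|---|
| $\rho\le 1-1/e$ | Polynomial time (Anonymous, 2027) | |
| $1-1/e<\rho\le 3/4$ | $N^{O(\log N)}$ (Theorem 3.2) | $N^{(\log N)^{1-o(1)}}$ under ETH (Theorem 5.3) |
| $\rho>3/4$ | | NP-hard, even for each fixed $k$ (Corollary 4.6) |

The last row also holds for weighted MNCT$^+$. Hence, unless $\mathrm P=\mathrm{NP}$, the weighted $3/4$ guarantee of Anonymous (2027) cannot be improved for any fixed budget in either version. The middle row distinguishes the two versions, since those ratios are NP-hard for MNCT$^+$.

The threshold $3/4$ is one point of an exact curve. Suppose that the algorithm may use $\ell$ examples per target and is compared with the optimum for budget $k$. Write $\ell/k=s+\theta$, with $s$ an integer and $0\le\theta<1$. For fixed $k,\ell\ge1$, and unless $\mathrm P=\mathrm{NP}$, the best constant ratio achievable in polynomial time in either weighted version is

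$$\alpha(k,\ell)=1-4^{-s}\,(1-\theta/2)^2. \tag{1}$$

This follows from Theorems 3.1 and 4.5. For example, half the budget gives $7/16$, the same budget gives $3/4$, and twice the budget gives $15/16$.

Statements marked "*" are proved in the appendix.

## 2 Preliminaries and Problem Definition

Let $[n]=\{1,\dots,n\}$. An instance consists of a finite example set $\mathcal X$, an explicitly given class $\mathcal C$ of distinct subsets of $\mathcal X$, nonnegative rational weights on unordered target pairs, and a budget $k\ge1$. We write $N$ for the input length and $W$ for the total weight.

A teaching map $T$ has budget $k$ if $|T(C)|\le k$ for all $C\in\mathcal C$. It separates $\{C,C'\}$ if $T(C)\cup T(C')$ meets $C\triangle C'$.

**Definition 2.1.** *Weighted MNCT* asks for a teaching map of budget $k$ maximizing the weight of the separated pairs. *Weighted MNCT$^+$* also requires $T(C)\subseteq C$. Their optimum values are $\mathrm{OPT}_k$ and $\mathrm{OPT}^+_k$, so $\mathrm{OPT}_k^+\le\mathrm{OPT}_k\le W$.

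A *Label Cover* instance $G$ consists of a bipartite multigraph $(V_L,V_R,E)$, an alphabet $\Sigma$, and a map $\pi_\eta:\Sigma\to\Sigma$ for each edge $\eta$. A labeling $\varphi$ satisfies an edge $\eta$ from $u\in V_L$ to $v\in V_R$ if $\pi_\eta(\varphi(u))=\varphi(v)$. The largest fraction of edges satisfied by a labeling is $\mathrm{val}(G)$. We use two published results.

**Theorem 2.2** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for bounded degree). *For every fixed $\gamma>0$, there is an alphabet $\Sigma$ for which distinguishing $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le\gamma$ is NP-hard on simple graphs of bounded degree.*

**Theorem 2.3** (Moshkovitz and Raz, 2010; see also Moshkovitz, 2015). *For every fixed $\gamma>0$, there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT formulas of size $n$ to biregular Label Cover instances over $\Sigma$ with at most $n^{1+o(1)}$ edges. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\gamma$.*

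The Exponential Time Hypothesis (ETH) implies that 3SAT formulas with $n$ variables and clauses in total cannot be decided deterministically in time $2^{o(n)}$ (Impagliazzo et al., 2001).

## 3 Two Extensions of the Configuration Algorithm

The upper bounds we need follow quickly from the configuration LP of Anonymous (2027) with $r=k$. A *configuration* of $C$ is a permitted teaching set of size at most $k$. The LP chooses a probability distribution over the configurations of each target. For a pair $\{C,C'\}$, let $a$ and $b$ be the probabilities that the configurations of $C$ and $C'$, respectively, meet $C\triangle C'$. The LP credits this pair with its weight times $\min\{1,a+b\}$.

The LP optimum is at least the integral optimum. Theorem 4.3 and Remark 4.5 of that paper show that, in time $|\mathcal X|^{O(k)}\mathrm{poly}(N)$, one can deterministically find a teaching map worth at least $3/4$ of the LP optimum.

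### 3.1 Rounding to a different budget

Let $\ell/k=s+\theta$ as in (1). For each target, draw $s+1$ independent configurations and keep the first $s$ entirely. Pad the last one with blanks to length $k$, and keep $\theta k$ of its entries, chosen uniformly. At most $\ell$ examples remain.

**Theorem 3.1 (\*).** *For fixed $k,\ell\ge1$, a deterministic polynomial-time algorithm finds a teaching map of budget $\ell$ and value at least $\alpha(k,\ell)\,\mathrm{OPT}_k$. The same holds for positive teaching maps and $\mathrm{OPT}^+_k$.*

### 3.2 Arbitrary budgets

With negative examples, the classical halving argument separates all pairs using budget $\lfloor\log_2|\mathcal C|\rfloor$ (see Doliwa et al., 2014; Kirkpatrick et al., 2019). The LP is therefore needed only for smaller budgets.

**Theorem 3.2 (\*).** *Weighted MNCT has a deterministic $3/4$-approximation running in time $N^{O(\log N)}$, even when $k$ is part of the input.*

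## 4 Hardness of Approximation for Every Fixed Budget

We reduce from Label Cover. Each target is a bit string with many blocks, one of which is its *home block*. A position in the home block represents a label. The targets of a weighted pair differ in their two home blocks according to a Label Cover test, and they agree in most other blocks.

In a few further blocks the two targets are independent. These blocks prevent them from using their common bits to coordinate a response to the test.

### 4.1 Construction

Fix $k,\ell\ge1$ and $0<\zeta<1$. Let $G$ be a Label Cover instance on a simple graph, and put $V=V_L\cup V_R$. Define

$$\Lambda=\Sigma\times[k],\qquad d=1+\lceil|\Lambda|/\zeta^2\rceil,\qquad K=\lceil\ell d/\zeta\rceil.$$

Thus $2\le d<K$. A *tag* is a pair $(h,D)$, where $h:\Sigma\to[2k]$ and $D$ is a $d$-element subset of $[K]$. Let $\Gamma$ be the disjoint union of $\Lambda$ and the set of tags. Fix an injection $\nu:V\times[K]\to\mathbb F_2^p$ with $2^p\le2K|V|$.

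**Targets.** A *state* is a bit string $(z,y)$. It consists of blocks $z_1,\dots,z_K\in\mathbb F_2^\Gamma$ and shares $y_1,\dots,y_K\in\mathbb F_2^p$ such that

$$y_1+\dots+y_K=\nu(v,c)$$

for some $v\in V$ and $c\in[K]$. We call $v$ its vertex and $c$ its home. Its *label positions* are the positions of $z_c$ indexed by $\Lambda$.

Introduce two examples for every bit position, one for each bit value. Each state defines the target containing the examples that match its bits. Distinct states give distinct targets.

The two examples of a position distinguish the same pairs, and every target contains one of them. In both versions, we may therefore view a teaching set as a set of positions. A pair is separated exactly when its states differ at a position selected by either of them.

**Weights.** Generate a pair of states $A=(z,y)$ and $B=(z',y')$ as follows.

1. Independently and uniformly, choose an edge $uv$ with $u\in V_L$, a tag $(h,D)$, and an index $j^*\in[K]$. Choose a uniform ordered pair of distinct indices $c,c'\in D$.
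2. Define two subsets of $\Gamma$ by
$$S=\{(a,i)\in\Lambda:h(\pi_{uv}(a))=i\}\cup\{(h,D)\},\qquad S'=\{(b,i)\in\Lambda:h(b)=k+i\}.$$
3. Choose $z$ uniformly. Set
$$z'_c=z_c+\mathbf 1_S,\qquad z'_{c'}=z_{c'}+\mathbf 1_{S'},\qquad z'_j=z_j\quad(j\notin D).$$
Choose the other $d-2$ blocks of $z'$ independently and uniformly.
4. For $j\ne j^*$, choose $y_j=y'_j$ independently and uniformly. Set $y_{j^*}$ and $y'_{j^*}$ so that the shares of $A$ sum to $\nu(u,c)$ and those of $B$ sum to $\nu(v,c')$.

Give weight one to every pair that can be generated, and weight zero to all other pairs.

The pair determines every choice in this experiment. Its share sums identify $u,c,v,c'$, and hence which state is $A$. The only differing share identifies $j^*$, and the only tag in $z_c+z'_c$ identifies $(h,D)$. All outcomes are equally likely, so the experiment samples a uniformly random pair of weight one.

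For fixed $k,\ell,\zeta,\Sigma$, there are $O(|V|^K)$ targets and $O(\log|V|)$ examples, and the construction takes polynomial time. If $G$ has bounded degree, each target belongs to a bounded number of weight-one pairs.

### 4.2 Analysis

**Lemma 4.1 (\*).** *If $\mathrm{val}(G)=1$, then $\mathrm{OPT}_k^+=W$.*

For soundness, we first discard all selected positions that do not represent labels.

**Lemma 4.2 (\*).** *Fix a teaching map of budget $\ell$. The probability that $A$ or $B$ separates $\{A,B\}$ using a position other than its own label positions is at most $2\zeta$.*

The remaining choices are short messages, namely subsets of $\Lambda$. A short message carries little information about most of the $d$ blocks in $D$, and neither state knows the other's home. The next lemma makes this precise.

**Lemma 4.3 (\*).** *Let $H$ be a finite abelian group, and let $f,g$ be functions on $[d]\times H^d$, each with at most $2^m$ values. Fix $\sigma,\sigma'\in H$. Independently choose a uniform pair of distinct indices $c,c'\in[d]$ and uniform $Z,\widetilde Z\in H^d$. Define*

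$$Z'_c=Z_c+\sigma,\qquad Z'_{c'}=Z_{c'}+\sigma',\qquad Z'_j=\widetilde Z_j\quad(j\ne c,c').$$

*The laws of $(f(c,Z),g(c',Z'))$ and $(f(c,Z),g(c',\widetilde Z))$ have total variation distance at most $\sqrt{2m/(d-1)}$.*

The second law does not depend on $\sigma$ or $\sigma'$. We may therefore treat the selected labels as independent of the coloring $h$, which gives the following bound.

**Lemma 4.4 (\*).** *The constructed instance satisfies*

$$\mathrm{OPT}_\ell\le\big(\alpha(k,\ell)+4\zeta+\ell^2\,\mathrm{val}(G)\big)W.$$

Given $0<\varepsilon<1$, take $\zeta=\varepsilon/5$ and apply Theorem 2.2 with $\gamma=\zeta/\ell^2$. Lemmas 4.1 and 4.4 then yield the counterpart of Theorem 3.1.

**Theorem 4.5.** *For all fixed $k,\ell\ge1$ and $0<\varepsilon<1-\alpha(k,\ell)$, it is NP-hard to distinguish weighted instances with*

$$\mathrm{OPT}^+_k=W\qquad\text{from those with}\qquad\mathrm{OPT}_\ell\le(\alpha(k,\ell)+\varepsilon)W.$$

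*This holds even if the weights lie in $\{0,1\}$, the weight-one pairs form a bipartite graph of bounded degree, and $|\mathcal X|=O(\log|\mathcal C|)$. The implicit constants depend on $k,\ell,\varepsilon$.*

Setting $\ell=k$ gives the first threshold.

**Corollary 4.6.** *For every fixed $k\ge1$ and $\varepsilon>0$, neither weighted MNCT nor weighted MNCT$^+$ has a polynomial-time $(3/4+\varepsilon)$-approximation unless $\mathrm P=\mathrm{NP}$.*

### 4.3 Tightness of the LP for every budget

The construction also gives an unconditional statement. The integrality gap is the infimum of the ratio of the integral optimum to the LP optimum.

**Theorem 4.7 (\*).** *For every $k\ge1$, the configuration LP with $r=k$ has integrality gap exactly $3/4$ in both weighted versions.*

## 5 Hardness of Approximation for General Budgets

By Theorem 3.2, no ratio up to $3/4$ is NP-hard for weighted MNCT unless NP has quasi-polynomial algorithms. We therefore use a reduction of subexponential size. It starts from Feige's coverage construction, applied to the nearly linear instances of Theorem 2.3.

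For a family $\mathcal S$ of subsets of $U$, let $\mathrm{cov}_k(\mathcal S)$ be the largest fraction of $U$ covered by at most $k$ members.

**Lemma 5.1 (\*).** *Fix an integer $t\ge2$. From a 3SAT formula of size $n$, one can construct a set system $(U,\mathcal S)$ and a budget $k$ in time $2^{n^{1/2+o(1)}}$, with the following properties.*

1. *$|U|\le n^{O(1)}$, $k\le n^{1/2+o(1)}$, and $\mathcal S$ contains all singletons.*
2. *If the formula is satisfiable, then $\mathrm{cov}_k(\mathcal S)=1$.*
3. *Otherwise, $\mathrm{cov}_k(\mathcal S)\le1-1/e+5/t$.*

We now turn this set system into a concept class. Put $K=kt$, and take a blank symbol $\bot\notin U$. Consider the words $x\in(U\cup\{\bot\})^K$ with at most one blank. Call a word *full* if it has no blank, and *punctured* otherwise. Let

$$\mathcal X=\mathcal S\times[K],\qquad C_x=\{(S,j):x_j\notin S\}.$$

The singletons in $\mathcal S$ make these targets distinct. Give weight one to $\{C_x,C_{x'}\}$ whenever $x$ is punctured and $x'$ results from filling its blank with an element of $U$. All other weights are zero, so $W=K|U|^K$. The budget remains $k$.

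Each punctured word faces a copy of the coverage instance. Each full word belongs to $K$ such copies, but its examples can affect only $k$ of them.

**Lemma 5.2 (\*).** *The constructed instance satisfies*

$$\mathrm{cov}_k(\mathcal S)\,W\le\mathrm{OPT}^+_k\le\mathrm{OPT}_k\le\big(\mathrm{cov}_k(\mathcal S)+1/t\big)W.$$

**Theorem 5.3 (\*).** *Assume ETH, and fix $\varepsilon>0$ and $0<\delta<1$. When $k$ is part of the input, weighted MNCT has no deterministic $(1-1/e+\varepsilon)$-approximation running in time $N^{O((\log N)^{1-\delta})}$. This holds even for weights in $\{0,1\}$ and under the promise $\mathrm{OPT}^+_k=W$.*

## 6 Conclusion

Under ETH, the best constant ratio for weighted MNCT is $1-1/e$ in polynomial time and $3/4$ in quasi-polynomial time. For each fixed budget, $3/4$ is the polynomial-time threshold of both weighted versions unless $\mathrm P=\mathrm{NP}$. Thus both ends of the configuration algorithm's weighted guarantee are optimal.

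Our reductions assign weight zero to most pairs, so they give no lower bound for the unweighted problems. They do show that an algorithm beating $3/4$ there cannot extend to weights in $\{0,1\}$ unless $\mathrm P=\mathrm{NP}$. The degree of the polynomial in Section 4 grows as $\varepsilon$ decreases, which leaves open whether ratios slightly above $3/4$ admit subexponential algorithms.

## Reproducibility statement

All results are theoretical. Apart from textbook inequalities, the proofs use only the cited results stated in Sections 2 and 3.

## AI use statement

The results and text of this paper were produced by an AI system.

## A Omitted Proofs

### A.1 Proof of Theorem 3.1

*Proof.* Fix a pair with LP probabilities $a$ and $b$. If the last configuration of a target contains a distinguishing example, that example is kept with probability $\theta$. The pair therefore remains unseparated with probability at most

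$$(1-a)^s(1-\theta a)(1-b)^s(1-\theta b)\le\psi(a+b),\qquad \psi(x)=(1-x/2)^{2s}(1-\theta x/2)^2,$$

by the AM–GM inequality.

On $[0,2]$, the function $\psi$ is a product of nonnegative, nonincreasing affine functions. It is thus nonincreasing and convex. Since $\psi(0)=1$ and $1-\psi(1)=\alpha(k,\ell)$, we obtain

$$1-\psi(a+b)\ge\alpha(k,\ell)\min\{1,a+b\}.$$

Summing with weights shows that the expected value is at least $\alpha(k,\ell)$ times the LP optimum.

For fixed $k$ and $\ell$, each target has polynomially many possible outcomes, with explicitly computable probabilities. Different targets are independent, and each term of the objective involves two targets. The method of conditional expectations therefore derandomizes the rounding in polynomial time. Positive configurations produce positive teaching sets. □

### A.2 Proof of Theorem 3.2

*Proof.* If $k<\log_2|\mathcal C|$, round the configuration LP with $r=k$. This takes time $N^{O(\log N)}$.

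Otherwise, start with the whole class. While at least two candidates remain, choose an example on which they disagree and keep the smaller of the two resulting groups. After at most $\log_2|\mathcal C|$ steps, a single target $C$ remains. The chosen examples distinguish $C$ from every other target in the class.

Assign these examples to $C$, delete $C$ from the class, and repeat. Every pair is separated by whichever of its targets is deleted first. This procedure takes polynomial time and attains value $W$. □

### A.3 Proof of Lemma 4.1

*Proof.* Let $\varphi$ satisfy every edge. A state with vertex $v$ selects the $k$ label positions $(\varphi(v),i)$, $i\in[k]$, using positive examples.

Consider a pair generated from the edge $uv$, and let $i=h(\varphi(v))=h(\pi_{uv}(\varphi(u)))$. If $i\le k$, then $(\varphi(u),i)\in S$, so $A$ selects a position at which the states differ. Otherwise $(\varphi(v),i-k)\in S'$, and $B$ selects such a position. □

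### A.4 Proof of Lemma 4.2

*Proof.* Given the choices in Step 1, the state $A$ is uniform among the states with vertex $u$ and home $c$. Conditional on $A$, the set $D$ is therefore uniform among the $d$-sets containing $c$, and $j^*$ is uniform in $[K]$. This conditioning also fixes the teaching set of $A$.

A position other than a label position of $A$ is of one of three kinds.

- A position in a block $j\ne c$ can differ only if $j\in D$. This has probability $(d-1)/(K-1)$.
- A tag position $(h_0,D_0)$ in block $c$ can differ only if $D=D_0$. This has probability at most $1/\binom{K-1}{d-1}\le1/(K-1)$.
- A position in share $j$ can differ only if $j=j^*$. This has probability $1/K$.

Each bound is at most $d/K$. A union bound over the teaching set gives $\ell d/K\le\zeta$.

Given Step 1, the state $B$ is likewise uniform among the states with vertex $v$ and home $c'$. The same bounds apply to $B$, whose home tag positions never differ from the corresponding positions of $A$. Adding the two probabilities proves the lemma. □

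### A.5 Proof of Lemma 4.3

*Proof.* Write $\|\cdot\|$ for total variation distance, and first fix $c$ and $c'$. Let $P_{x,y}$ be the law of $f(c,Z)$ given $Z_c=x$ and $Z_{c'}=y$. Let $P_x$ be its law given only $Z_c=x$. Similarly, let $Q_{x,y}$ be the law of $g(c',\widetilde Z)$ given $\widetilde Z_{c'}=x$ and $\widetilde Z_c=y$, and let $Q_x$ be its law given only $\widetilde Z_{c'}=x$.

Conditional on $Z_c$ and $Z_{c'}$, the other coordinates of $Z$ and $Z'$ are independent and uniform. The first law in the lemma is therefore

$$\mathbb E\big[P_{Z_c,Z_{c'}}\otimes Q_{Z'_{c'},Z'_c}\big].$$

The variables $Z_c$ and $Z'_{c'}=Z_{c'}+\sigma'$ are independent and uniform. Hence the second law is

$$\mathbb E\big[P_{Z_c}\otimes Q_{Z'_{c'}}\big].$$

Their distance is at most

$$\mathbb E\|P_{Z_c,Z_{c'}}-P_{Z_c}\|+\mathbb E\|Q_{Z'_{c'},Z'_c}-Q_{Z'_{c'}}\|. \tag{2}$$

By the inequalities of Pinsker and Jensen, the first term is at most $\sqrt{I(f(c,Z);Z_{c'}\mid Z_c)/2}$, with information measured in nats. Since the coordinates of $Z$ are independent, the chain rule gives, for each fixed $c$,

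$$\sum_{j\ne c}I(f(c,Z);Z_j\mid Z_c)\le I\big(f(c,Z);(Z_j)_{j\ne c}\mid Z_c\big)\le m\ln2\le m.$$

The average of the first term of (2) over $c'\ne c$ is thus at most $\sqrt{m/(2(d-1))}$.

The pair $(Z'_{c'},Z'_c)$ is also uniform in $H^2$. The same argument, now fixing $c'$ and averaging over $c$, gives the same bound for the second term. Averaging (2) over $(c,c')$ completes the proof. □

### A.6 Proof of Lemma 4.4

*Proof.* Fix a teaching map of budget $\ell$. For each state $A$, let $F(A)\subseteq\Lambda$ index the label positions that it selects. By Lemma 4.2, the separated fraction of the weight is at most $2\zeta$ plus the probability of the event

$$F(A)\cap S\ne\varnothing\quad\text{or}\quad F(B)\cap S'\ne\varnothing. \tag{3}$$

We first remove the dependence of the selections on $h$. Define

$$R_0=\big(D,\ j^*,\ (z_j)_{j\notin D},\ (y_j)_{j\ne j^*}\big).$$

This variable is independent of $(uv,h)$. Given $R_0$, the state $A$ is determined by $u$, $c$ and $z_D=(z_j)_{j\in D}$, because its missing share is determined by $\nu(u,c)$. The same holds for $B$. We can therefore write

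$$F(A)=f_{u,R_0}(c,z_D),\qquad F(B)=g_{v,R_0}(c',z'_D).$$

Condition on $(uv,h,R_0)$, which fixes $S$ and $S'$. The tuple $(c,c',z_D,z'_D)$ then has the distribution of $(c,c',Z,Z')$ in Lemma 4.3, with $H=\mathbb F_2^\Gamma$, $\sigma=\mathbf 1_S$ and $\sigma'=\mathbf 1_{S'}$. Both functions have at most $2^{|\Lambda|}$ values. Replacing $z'_D$ by an independent uniform $\widetilde z_D$ in the argument of $g$ thus changes the probability of (3) by at most

$$\sqrt{2|\Lambda|/(d-1)}\le2\zeta.$$

After this replacement, $R=(R_0,c,c',z_D,\widetilde z_D)$ is independent of $(uv,h)$. Fix any value of $R$. It assigns lists

$$F_u=f_{u,R_0}(c,z_D),\qquad F_v=g_{v,R_0}(c',\widetilde z_D)$$

to all $u\in V_L$ and $v\in V_R$. Each list is a subset of $\Lambda$ of size at most $\ell$. The edge $uv$ and the coloring $h$ remain independent and uniform.

Call $uv$ *matched* if there are $(a,i)\in F_u$ and $(b,i')\in F_v$ with $\pi_{uv}(a)=b$. Label each vertex by the first component of a random entry of its list, or arbitrarily if the list is empty. This satisfies each matched edge with probability at least $1/\ell^2$. Hence at most an $\ell^2\,\mathrm{val}(G)$ fraction of the edges are matched.

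Now fix an unmatched edge. For $b\in\Sigma$, let $n_b$ count the indices $i\in[k]$ for which some $(a,i)\in F_u$ has $\pi_{uv}(a)=b$. Then $0\le n_b\le k$ and $\sum_b n_b\le\ell$, and

$$\Pr_h[F_u\cap S=\varnothing]=\prod_{b\in\Sigma}\Big(1-\frac{n_b}{2k}\Big).$$

If $0<n_b\le n_{b'}<k$ for distinct $b,b'$, moving one unit from $n_b$ to $n_{b'}$ does not increase this product. Repeating the move leaves at most one count strictly between $0$ and $k$. Since the total is at most $\ell=sk+\theta k$, the product is at least $2^{-s}(1-\theta/2)$. The same bound holds for $\Pr_h[F_v\cap S'=\varnothing]$.

Because the edge is unmatched, these two events depend on disjoint sets of entries of $h$, so they are independent. Event (3) therefore has probability at most $1-4^{-s}(1-\theta/2)^2=\alpha(k,\ell)$ on this edge. Adding the fraction of matched edges and the two errors of $2\zeta$ proves the lemma. □

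### A.7 Proof of Theorem 4.7

*Proof.* The rounding guarantee shows that the gap is at least $3/4$.

For the other direction, let $G$ be the complete bipartite graph $K_{n,n}$, with an independent uniform permutation of $\Sigma$ on each edge. By the Chernoff bound, a fixed labeling satisfies more than $2n^2/|\Sigma|$ edges with probability at most $\exp(-n^2/(3|\Sigma|))$. There are $|\Sigma|^{2n}$ labelings. For large $n$, some choice of permutations therefore has $\mathrm{val}(G)\le2/|\Sigma|$.

Apply Section 4.1 with $\ell=k$. By Lemma 4.4, both integral optima are at most $(3/4+4\zeta+2k^2/|\Sigma|)W$.

In the LP, let each target choose a uniform $a\in\Sigma$ and take the positive examples at its label positions $\{a\}\times[k]$. For every weight-one pair, the two LP probabilities sum to

$$\Pr_a[h(\pi_{uv}(a))\le k]+\Pr_b[h(b)>k]=1,$$

since $\pi_{uv}$ is a permutation. Both LP optima thus equal $W$. Let $\zeta\to0$ and $|\Sigma|\to\infty$. □

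### A.8 Proof of Lemma 5.1

*Proof.* Apply Theorem 2.3 with $\gamma=t^{-7}$, and put $\kappa=|V_L|\le n^{1+o(1)}$. Taking a constant number of disjoint copies preserves the value, so we may assume $\kappa\ge9t^2$.

Let $U$ consist of the tuples $(\eta_1,\dots,\eta_t,h)$, where the edges $\eta_i$ share a right endpoint and $h:\Sigma\to[t]$. Repeated edges are allowed. Then $\kappa\le|U|\le n^{O(1)}$. Write $u_i$ for the left endpoint of $\eta_i$.

By biregularity, a uniform element of $U$ is obtained by choosing a uniform right vertex, $t$ independent uniform edges at that vertex, and a uniform $h$. Each $\eta_i$ is then uniform in $E$, and each $u_i$ is uniform in $V_L$.

For $u\in V_L$ and $a\in\Sigma$, let $S_{u,a}$ contain the tuples for which some $i$ satisfies $u_i=u$ and $h(\pi_{\eta_i}(a))=i$. Let $\mathcal S_0$ be the family of these sets.

Suppose that $\varphi$ satisfies every edge. Then the $\kappa$ sets $S_{u,\varphi(u)}$ cover $U$, since a tuple with right endpoint $v$ is covered at the index $i=h(\varphi(v))$.

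Suppose instead that $\mathrm{val}(G)\le t^{-7}$. A choice of at most $\kappa$ sets gives lists $L(u)\subseteq\Sigma$ of average size at most one. Empty all lists of size greater than $t^2$. This affects at most a $t^{-2}$ fraction of $V_L$, and so loses at most a $1/t$ fraction of $U$.

For a random tuple, put $P_i=\pi_{\eta_i}(L(u_i))$. Label each left vertex by a random entry of its list. Independently, label each right vertex by choosing a random incident edge and projecting a random entry of the list at its left endpoint. Use arbitrary labels when lists are empty. For any $i\ne j$, this labeling satisfies an expected fraction at least $t^{-4}\Pr[P_i\cap P_j\ne\varnothing]$ of the edges. A union bound shows that $P_1,\dots,P_t$ are pairwise disjoint except with probability at most $t^6\,\mathrm{val}(G)\le1/t$.

When these sets are disjoint, the tuple is uncovered with probability $(1-1/t)^{\sum_i|P_i|}$ over $h$. Since $\mathbb E\sum_i|P_i|\le t$, Jensen's inequality gives

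$$\mathbb E\,(1-1/t)^{\sum_i|P_i|}\ge(1-1/t)^t\ge1/e-1/t.$$

Accounting for the intersections and the emptied lists yields $\mathrm{cov}_\kappa(\mathcal S_0)\le1-1/e+3/t$.

Finally, set $k=\lceil\sqrt\kappa\rceil$. Let $\mathcal S$ consist of all singletons and all unions of $k$ members of $\mathcal S_0$, with repetition allowed. It can be constructed in time $n^{O(k)}\le2^{n^{1/2+o(1)}}$. Since $k^2\ge\kappa$, a satisfiable formula gives $\mathrm{cov}_k(\mathcal S)=1$.

For soundness, $\kappa\ge9t^2$ implies $k^2\le(1+1/t)\kappa$ and $k/|U|\le1/t$. Selecting $\kappa$ sets at random from a list of $k^2$ sets shows that $\mathrm{cov}_{k^2}(\mathcal S_0)\le(k^2/\kappa)\,\mathrm{cov}_\kappa(\mathcal S_0)$. For an unsatisfiable formula, we conclude that

$$\mathrm{cov}_k(\mathcal S)\le\mathrm{cov}_{k^2}(\mathcal S_0)+\frac{k}{|U|}\le\mathrm{cov}_\kappa(\mathcal S_0)+\frac2t\le1-\frac1e+\frac5t.\qquad\square$$

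### A.9 Proof of Lemma 5.2

*Proof.* Consider a weight-one pair obtained by filling a blank at coordinate $j$ with $u\in U$. An example $(S,j')$ distinguishes its targets exactly when $j'=j$ and $u\in S$.

A punctured word with its blank at $j$ has every $(S,j)$ as a positive example. Let each such word select the examples in coordinate $j$ that correspond to an optimal coverage solution. It then separates a $\mathrm{cov}_k(\mathcal S)$ fraction of its $|U|$ weight-one pairs. Every weight-one pair has exactly one punctured word, which proves the first inequality.

Conversely, consider any teaching map of budget $k$. The examples selected by a punctured word separate at most a $\mathrm{cov}_k(\mathcal S)$ fraction of its weight-one pairs. A full word has one such pair for each coordinate, and each selected example separates at most one of them. The full words therefore contribute at most $k|U|^K=W/t$ in total. □

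### A.10 Proof of Theorem 5.3

*Proof.* Fix an integer $t\ge2$ with $t>6/\varepsilon$. Given a formula of size $n$, apply Lemma 5.1 and then the construction of Section 5. The resulting instance has $K|\mathcal S|$ examples and at most $(K+1)|U|^K$ targets, where $K=kt\le n^{1/2+o(1)}$. Its length $N$ and its construction time are therefore at most $2^{n^{1/2+o(1)}}$.

By Lemmas 5.1 and 5.2, a satisfiable formula gives $\mathrm{OPT}_k^+=\mathrm{OPT}_k=W$. An unsatisfiable formula gives

$$\mathrm{OPT}_k\le(1-1/e+6/t)W<(1-1/e+\varepsilon)W.$$

Run the assumed algorithm within its time bound, and accept exactly when it returns a feasible teaching map of value at least $(1-1/e+\varepsilon)W$. This decides satisfiability in time

$$2^{n^{1/2+o(1)}}+2^{O((\log N)^{2-\delta})}\le2^{n^{1-\delta/2+o(1)}}=2^{o(n)},$$

contradicting ETH. □
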